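\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\lp}{\mathrm{lp}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An elementary proof that fixed-rank quadratic optimization with box constraints is polynomially solvable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'{\i}k, \v{C}ern\'y and Rada proved that $x\T Qx+q\T x$ can be maximized over a box in $\R^n$ in polynomial time whenever $r=\rank(Q)$ is fixed. Their method enumerates the faces of a zonotope and solves $O(n^{2r-1})$ linear programs if $q=0$, and $O(n^{2r+1})$ otherwise. We give a short proof that needs neither zonotopes nor an algorithm for constructing hyperplane arrangements. The signs of the gradient at a maximizer determine the optimal value, and all possible signs can be listed by repeating a ratio test. The argument recovers the first bound, improves the second to $O(n^{2r})$, and does not require the list to be stored.
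\end{abstract}

\section{Introduction}

\paragraph{The problem.}
Given a matrix $Q\in\Q^{n\times n}$ and vectors $q,\ux,\ox\in\Q^n$ with $\ux\le\ox$, the task is to find an optimal solution of
\begin{equation}\label{eq:basic}
\max_{x\in C}\ f(x),\qquad f(x):=x\T Qx+q\T x,\qquad C:=\{x\in\R^n\mid \ux\le x\le\ox\}.
\end{equation}
No symmetry or definiteness of $Q$ is assumed, so the problem includes maximum cut and is NP-hard. We leave aside the trivial case $f\equiv0$.

\paragraph{The fixed-rank case and our contribution.}
From now on, $r:=\rank(Q)$ is a constant. Let $\lp$ denote the time for solving a linear program (LP) that has $O(n)$ variables and constraints and whose data have bit-size polynomial in that of the input. The main result of Hlad\'{\i}k, \v{C}ern\'y and Rada \cite[Theorems~1 and~2]{HCR} is that \eqref{eq:basic} can be solved in time
\[
O(n^{2r-1}\cdot\lp)\ \text{ if } q=0,\qquad O(n^{2r+1}\cdot\lp)\ \text{ if } q\ne0.
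\]
Their proof removes the linear term, factorizes $Q$ and maps $C$ onto a zonotope. It then passes to the dual hyperplane arrangement, constructs the arrangement by the algorithm of Edelsbrunner, O'Rourke and Seidel~\cite{EOS}, and sets up a Lagrange system on the affine hull of each face of the zonotope.

We prove the result, with $2r$ in place of $2r+1$, without any of these steps. The proof stays in the original variables and treats all $q$ at once. It consists of two observations about the gradient and one short induction. The only outside fact it needs is that $\lp$ is polynomial: in polynomial time one can find a solution of a rational system of linear inequalities, or decide that none exists \cite[Chapter~13]{Sch}.

\paragraph{Related work.}
The zonotope approach originates with Allemand et al.~\cite{AFLS} and Ferrez et al.~\cite{FFL}, who treat positive semidefinite $Q$ and $q=0$. For the general case we know of no earlier proof other than that of~\cite{HCR}. Our two observations are classical, and versions of them are also the starting point of~\cite{HCR}.

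The closest ideas come from binary optimization. \c{C}ela, Klinz and Meyer~\cite{CKM} and Ben-Ameur and Neto~\cite{BN} solve special fixed-rank binary quadratic problems by relating optimality conditions to the cells of an arrangement, and \cite{BN} lists the cells recursively. The ingredients of our Lemma~\ref{lem:list} are standard too. The ratio test is the one used to decompose a vector conformally into elementary vectors~\cite{Roc}, and composition of sign vectors is a basic operation on oriented matroids~\cite{BLSWZ}. What we add is that these simple ideas suffice for the continuous problem \eqref{eq:basic}, with no loss in the exponent. Everything we take from them is proved below.

Other low-rank problems over a box have been solved by enumerating bases of a perturbed LP \cite{PSK,DLRV}. For recent tractable cases of \eqref{eq:basic} based on sparsity, see~\cite{DK}.

\section{The method}\label{sec:method}

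Put $H:=Q+Q\T$. Then $f(x)=\frac12x\T Hx+q\T x$, and the gradient of $f$ is
\[
g(x):=Hx+q.
\]
For $v\in\R^n$, let $\sgn(v)\in\{-1,0,1\}^n$ be the vector of the signs of its entries. To each $\sigma\in\{-1,0,1\}^n$ we assign the possibly empty polytope
\begin{equation}\label{eq:P}
P_\sigma:=\left\{x\in C\ \left|\
\begin{array}{ll}
x_i=\ox_i & \text{if }\sigma_i=1,\\
x_i=\ux_i & \text{if }\sigma_i=-1,\\
g_i(x)=0 & \text{if }\sigma_i=0,
\end{array}
\quad i=1,\dots,n\right.\right\}.
\end{equation}

\begin{observation}\label{obs:opt}
If $x^*$ is a maximizer of \eqref{eq:basic} and $\sigma=\sgn(g(x^*))$, then $x^*\in P_\sigma$.
\end{observation}

\begin{proof}
If $g_i(x^*)>0$, then $x_i^*=\ox_i$, since otherwise a small increase of $x_i^*$ would increase $f$. In the same way, $g_i(x^*)<0$ forces $x_i^*=\ux_i$. The condition for $\sigma_i=0$ holds by the definition of $\sigma$.
\end{proof}

\begin{observation}\label{obs:const}
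The function $f$ is constant on every $P_\sigma$.
\end{observation}

\begin{proof}
Let $x,y\in P_\sigma$. As $H$ is symmetric,
\[
f(x)-f(y)=\frac12\sum_{i=1}^n\bigl(g_i(x)+g_i(y)\bigr)(x_i-y_i).
\]
In the $i$th term, the first factor is zero if $\sigma_i=0$, and the second is zero if $\sigma_i\ne0$.
\end{proof}

Thus, if we knew the signs of the gradient at some maximizer, a single LP would solve the problem. It remains to find a short list that contains these signs. Section~\ref{sec:reducing} places all gradients in a subspace of fixed dimension, Section~\ref{sec:enumerating} lists the sign vectors of such a subspace, and Section~\ref{sec:algorithm} states and analyzes the resulting algorithm.

\subsection{Reducing the dimension}\label{sec:reducing}

Every gradient $g(x)=Hx+q$ lies in the column space $G$ of the matrix $(H\mid q)$. Let $d:=\dim G$; we have $d\ge1$ because $f\not\equiv0$. Since $\rank(H)\le\rank(Q)+\rank(Q\T)=2r$,
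\begin{equation}\label{eq:dim}
d\le 2r\ \text{ if } q=0,\qquad d\le 2r+1\ \text{ if } q\ne0.
\end{equation}

\subsection{Enumerating sign vectors}\label{sec:enumerating}

For sign vectors $\tau$ and $\rho$, let $\tau\circ\rho$ be obtained from $\tau$ by replacing each zero entry with the corresponding entry of $\rho$.

For a linear subspace $L\subseteq\R^n$ of dimension $k\ge1$, we define a list $\Sigma(L)$ recursively. Choose any nonzero $w\in L$.
\begin{itemize}
\item If $k=1$, list $\sgn(sw)$ for $s\in\{-1,0,1\}$.
\item If $k>1$, then for every $i$ with $w_i\ne0$ take the subspace $L_i:=\{u\in L\mid u_i=0\}$, which has dimension $k-1$, and list
\[
\tau\circ\sgn(sw)\qquad\text{for all }\tau\in\Sigma(L_i)\text{ and }s\in\{-1,0,1\}.
\]
\end{itemize}
Repeated entries are not removed.

\begin{lemma}\label{lem:list}
The list $\Sigma(L)$ has at most $3^kn^{k-1}$ entries and contains $\sgn(v)$ for every $v\in L$.
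\end{lemma}

\begin{proof}
We use induction on $k$. Both claims are clear for $k=1$, and each further dimension multiplies the bound on the length by $3n$.

Let $k>1$ and $v\in L$. Among the indices $i$ with $w_i\ne0$, choose one that minimizes $|v_i/w_i|$, and put
\[
t:=v_i/w_i,\qquad u:=v-tw.
\]
Then $u\in L_i$, and $|tw_j|\le|v_j|$ for all $j$. By this inequality, if $u_j\ne0$, then $v_j$ has the same sign as $u_j$. If $u_j=0$, then $v_j=tw_j$. Hence
\[
\sgn(v)=\sgn(u)\circ\sgn(tw).
\]
By induction $\sgn(u)\in\Sigma(L_i)$, so $\sgn(v)$ is listed, with $s=\sgn(t)$.
\end{proof}

To carry out the recursion, we represent $L$ by a basis and let $w$ be its first vector. Dropping $w$ and replacing every other basis vector $b$ by
\begin{equation}\label{eq:pivot}
b-(b_i/w_i)\,w
\end{equation}
gives a basis of $L_i$.

\subsection{The algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:main} takes one point from each nonempty $P_\sigma$ with $\sigma\in\Sigma(G)$ and keeps the best. An LP of the size considered here has order $n^2$ coefficients, and we count $O(n^2)$ arithmetic operations on numbers of polynomial bit-size as $O(\lp)$. The same convention is implicit in~\cite{HCR}, where $x\T Qx$ is evaluated after every LP.

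\begin{algorithm}[ht]
\caption{Maximization over the signs of the gradient}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $Q\in\Q^{n\times n}$ and $q,\ux,\ox\in\Q^n$
\STATE $H:=Q+Q\T$; \ $\hat x:=\ux$
\STATE select a basis of $G$ among the columns of $(H\mid q)$\label{step:basis}
\FOR{each $\sigma$ in $\Sigma(G)$}
\STATE solve an LP to find $x\in P_\sigma$, or to detect that $P_\sigma=\emptyset$\label{step:lp}
\STATE \textbf{if} $x$ was found and $f(x)>f(\hat x)$ \textbf{then} $\hat x:=x$\label{step:update}
\ENDFOR
\RETURN $\hat x$ and $f(\hat x)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:complexity}
For fixed $r$, the running time of Algorithm~\ref{alg:main} is $O(n^{d-1}\cdot\lp)$. In particular, it is $O(n^{2r-1}\cdot\lp)$ if $q=0$, and $O(n^{2r}\cdot\lp)$ for arbitrary $q$.
\end{theorem}

\begin{proof}
Step~\ref{step:basis} is Gaussian elimination with $d$ pivots, which takes $O(n^2)$ operations. The recursion for $\Sigma(G)$ has $d$ levels. On each level there are $O(n^{d-1})$ bases and sign vectors to form, at $O(n)$ operations each. A pivot step, such as \eqref{eq:pivot}, multiplies the largest bit-size by at most a constant, and only $O(d)$ of them are nested. So all numbers have polynomial bit-size.

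By Lemma~\ref{lem:list}, the loop runs $O(n^{d-1})$ times. Step~\ref{step:lp} solves the system \eqref{eq:P}, which has $n$ variables, $3n$ constraints and data taken from $H,q,\ux,\ox$. Step~\ref{step:update} takes $O(n^2)$ operations. This gives the first bound, and \eqref{eq:dim} gives the other two.
\end{proof}

\begin{theorem}\label{thm:correctness}
Algorithm~\ref{alg:main} returns a maximizer of \eqref{eq:basic}.
\end{theorem}

\begin{proof}
By compactness there is a maximizer $x^*$. Let $\sigma:=\sgn(g(x^*))$. Since $g(x^*)\in G$, Lemma~\ref{lem:list} shows that the loop reaches $\sigma$. By Observation~\ref{obs:opt} we have $x^*\in P_\sigma$, so step~\ref{step:lp} finds some $x\in P_\sigma$. By Observation~\ref{obs:const}, $f(x)=f(x^*)$. The returned point $\hat x$ therefore satisfies $f(\hat x)\ge f(x^*)$, and it lies in $C$ because every candidate does.
\end{proof}

\section{Independence of the representation}

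Many matrices represent the same quadratic form, and the bounds of \cite{HCR} depend on which one is used. If the form has $n_+$ positive and $n_-$ negative squares, the least possible rank is $\max(n_+,n_-)$ \cite[Theorem~3]{HCR}. For $q=0$, the best choice thus gives the exponent $2\max(n_+,n_-)-1$.

Algorithm~\ref{alg:main} needs no such choice, because all these matrices give the same $H$, of rank $n_++n_-$. By Theorem~\ref{thm:complexity}, the exponent is $n_++n_--1$ when $q$ lies in the column space of $H$, and $n_++n_-$ otherwise. For a symmetric $Q$ of rank $r$, this means $O(n^{r-1})$ and $O(n^r)$ LPs, respectively.

\section{Concluding remarks}

The consequence for binary variables drawn in \cite{HCR} follows here too. If $f$ is convex and $C=[0,1]^n$, the coordinates of $\hat x$ can be moved to $0$ or $1$, one at a time, without decreasing $f$. The result is a maximizer over $\{0,1\}^n$.

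The method of \cite{HCR} keeps the whole face lattice of the zonotope in memory, and Section~4 of that paper asks for an algorithm that uses less space. Algorithm~\ref{alg:main} is one, if the recursion is run depth first and each sign vector is passed on as soon as it is formed. At most $d$ calls are then active, and each holds only a basis, a sign vector and the current values of $i$ and $s$. Once the basis of $G$ is selected, the algorithm stores $O(n)$ numbers in addition to the problem data and the workspace of a single LP.

\end{document}
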